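\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem,fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newtheorem*{exs}{Examples}

\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\whn}{\wh{\theta}_n}
\newcommand{\dC}{\mathbb{C}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cvgp}{\overset{p}{\longrightarrow}}
\newcommand{\cvgd}{\overset{d}{\longrightarrow}}
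\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Exact rate of normal approximation in nearly unstable processes]{Exact rate of normal approximation in nearly unstable processes with arbitrary roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the least squares (OLS) estimator in autoregressive processes of fixed order whose companion matrix, of spectral radius $\rho_n$, depends on the sample size $n$. The eigenvalues may be complex or multiple, may approach the unit circle at different speeds, and need not converge. For an i.i.d.\ noise with a third moment, a Berry--Esseen bound of order $(n(1-\rho_n))^{-1/2}$ over convex sets is established for the standardized and the studentized OLS, with a single constant for the whole stability region. For the standardized OLS, this order (capped at 1) is exact along every nearly unstable sequence. With only a second moment, $n(1-\rho_n)\to+\infty$ is necessary and sufficient for its asymptotic normality, and the studentized OLS stays asymptotically normal when mildly explosive roots are added. The proofs combine Lindeberg's method with an estimate of the smoothness of the score given the empirical variance of the noise.
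\end{abstract}

\maketitle

\section{Introduction and motivation}

Gaussian inference in an autoregressive (AR) process deteriorates when the characteristic roots approach the unit circle, and the purpose of this paper is to measure that deterioration exactly. For fixed coefficients the situation is classical. The least squares (OLS) estimator is asymptotically normal in a stable process, whereas its limit in an unstable process is a functional of Wiener processes, see \citet{CW88}. Intermediate behaviors appear when the coefficients depend on the sample size $n$. In the AR(1) model with coefficient $\theta_n=1-c/n$, the limit is still non-Gaussian \citep{CW87}, and \citet{Jeg91} treats this local regime for higher orders. If instead $0\leq\theta_n<1$ and $n(1-\theta_n)\to+\infty$, then
\begin{equation*}
\sqrt{\frac{n}{1-\theta_n^2}}\,\big(\whn-\theta_n\big)\cvgd\cN(0,1)
\end{equation*}
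by \citet{GP06}. \citet{PM07} obtain this convergence together with a limit theory on the mildly explosive side.

For a fixed $p\geq1$, consider now the triangular array
\begin{equation}\label{Model}
\forall\,n\geq1,\ \forall\,1\leq k\leq n,\qquad X_{n,k}=\sum_{i=1}^p\theta_{n,i}\,X_{n,k-i}+\veps_k .
\end{equation}
With $\Phi_{n,k}=(X_{n,k},\ldots,X_{n,k-p+1})^T$ and $e_p=(1,0,\ldots,0)^T$, it reads $\Phi_{n,k}=A_n\Phi_{n,k-1}+e_p\,\veps_k$, where $A_n$ is the companion matrix of $\theta_n=(\theta_{n,1},\ldots,\theta_{n,p})^T$. Let $\lambda_{n,1},\ldots,\lambda_{n,p}$ be the eigenvalues of $A_n$, and let $\rho_n=\rho(A_n)$ be its spectral radius. The OLS estimator is
\begin{equation}\label{OLS}
\whn=S_n^{-1}\sum_{k=1}^n\Phi_{n,k-1}X_{n,k}\qquad\text{where}\qquad S_n=\sum_{k=1}^n\Phi_{n,k-1}\Phi_{n,k-1}^T,
\end{equation}
the Moore--Penrose inverse being used if $S_n$ is singular. Our starting point is Thm.~2.4 of \citet{BP23}. It assumes that $\rho_n\to1$ with $n(1-\rho_n)\to+\infty$, that the noise has a moment of order $2+\nu$, and that $A_n$ converges to a matrix with distinct non-zero eigenvalues, among which only $1$ or $-1$ may lie on the unit circle. It gives the asymptotic normality of $\whn-\theta_n$ when the limit spectrum is real, and that of one linear combination otherwise. No rate is provided, and the outer neighborhood of the circle is left as an open problem.

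Subsequent work includes a test for the extent of instability with one real unit root \citep{BP23b}, and the uniform limit theory of \citet{HD23} for vector autoregressions. In the latter, the noise covariance is non-singular and the eigenvalues reach the circle only at 1, without Jordan blocks. Drifting explosive coefficients are studied by \citet{MP24} at order one, and drifting models of order two by \citet{JYY14} and \citet{Shin24}. These are limit theorems without error bounds.

As for rates, \citet{Ph77} gives an Edgeworth expansion in the Gaussian AR(1) model with a fixed coefficient $\theta$. Its first term is proportional to $\theta/\sqrt{n(1-\theta^2)}$, which suggests the order found below. \citet{Bose88} treats fixed stable AR$(p)$ processes under higher moments and a Cram\'er condition. The Berry--Esseen bound of \citet{HLP12} is uniform in the parameter but requires uniform geometric ergodicity, and the martingale bound that \citet{FS17} apply to the stable AR(1) process is slower than $n^{-1/2}$. The closest quantitative results are the optimal bounds of \citet{GT99,GT02} for a scalar quadratic form, under three moments if its diagonal vanishes and six otherwise, with applications to nonstationary AR(1) and to ARMA processes. When $p\geq2$, the OLS is a nonlinear function of several quadratic forms with non-zero diagonals, and $S_n$ can be arbitrarily ill-conditioned.

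We remove all the hypotheses on the configuration of the eigenvalues and we determine the size of the error. Under a third moment, for every sequence such that $\rho_n<1$ and $\rho_n\to1$, the distance over convex sets between the standardized OLS and the normal distribution is of exact order
\begin{equation*}
\min\Big(1,\ \frac{1}{\sqrt{n(1-\rho_n)}}\Big).
\end{equation*}
The upper bound is non-asymptotic, needs no smoothness of the noise, and also holds for a normalization computed from the data. To our knowledge, no such bound was available uniformly over the stability region of the AR$(p)$ model. We also prove asymptotic normality with roots on both sides of the circle. Section~\ref{SecRes} contains the hypotheses and the statements, Section~\ref{SecTools} the proofs, and Section~\ref{SecAppli} an application to confidence regions and some open questions.

\section{Main results}\label{SecRes}

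The statistics studied below are invariant under a change of scale, so we take a noise of variance 1. None of the following hypotheses involves the eigenvalues.

\begin{enumerate}[label=(H$_\arabic*$)]
\item\label{H1} \textit{Noise}. The sequence $(\veps_k)_{k\geq1}$ is i.i.d., with $\dE[\veps_1]=0$ and $\dE[\veps_1^2]=1$.
\item\label{H2} \textit{Initial value}. For all $n$, $\Phi_{n,0}$ is independent of the noise and $\dE\|\Phi_{n,0}\|^2\leq\kappa<+\infty$.
\item\label{H3} \textit{Higher moment}. For some $0<\nu\leq1$, $\dE|\veps_1|^{2+\nu}\leq\beta<+\infty$.
\end{enumerate}

Here $\|\cdot\|$ is the Euclidean norm or the associated operator norm. Square roots of matrices are the symmetric ones, and $f_n\asymp g_n$ means that $f_n=O(g_n)$ and $g_n=O(f_n)$. Throughout, $Z\sim\cN_p(0,I_p)$ and, for a random vector $W$ of $\dR^p$,
\begin{equation*}
d_c(W)=\sup_K\big|\dP(W\in K)-\dP(Z\in K)\big|
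\end{equation*}
where $K$ runs over the convex Borel sets. The distance from the spectrum to the unit circle is
\begin{equation*}
\delta_n=\min_{1\leq i\leq p}\big|1-|\lambda_{n,i}|\big|,
\end{equation*}
so that $\delta_n=1-\rho_n$ in the stable case.

\subsection{Standardized process and empirical covariance}

When $\rho_n<1$, the stationary covariance
\begin{equation*}
\Gamma_n=\sum_{k\geq0}A_n^k\,e_p\,e_p^T\,(A_n^T)^k
\end{equation*}
is positive definite, since $e_p$ is a cyclic vector of $A_n$. Instead of diagonalizing $A_n$, set $Y_{n,k}=\Gamma_n^{-1/2}\Phi_{n,k}$, $F_n=\Gamma_n^{-1/2}A_n\Gamma_n^{1/2}$ and $g_n=\Gamma_n^{-1/2}e_p$. Then
\begin{equation}\label{Stand}
Y_{n,k}=F_nY_{n,k-1}+g_n\,\veps_k\qquad\text{and}\qquad F_nF_n^T+g_ng_n^T=I_p .
\end{equation}
This is the input-normal form that underlies orthonormal bases in system identification, see \textit{e.g.} \citet{NG97}. Define
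\begin{equation*}
\Sigma_n=\frac1n\sum_{k=1}^nY_{n,k-1}Y_{n,k-1}^T,\qquad M_n=\frac1{\sqrt n}\sum_{k=1}^nY_{n,k-1}\,\veps_k,\qquad w_n=\frac1n\sum_{k=1}^n(\veps_k^2-1),
\end{equation*}
and the linear map
\begin{equation*}
\cL_n(x)=\sqrt{\delta_n}\,\sum_{k\geq0}F_n^k\big(F_n\,x\,g_n^T+g_n\,x^TF_n^T\big)(F_n^T)^k .
\end{equation*}
The next identity is the variance decomposition of \citet[Lem.~3.7]{BP23}, written in coordinates where its terms can be bounded uniformly.

\begin{prop}\label{PropCov}
Assume that \ref{H1} and \ref{H2} hold, and that $\rho_n<1$. Then
\begin{equation*}
\Sigma_n=(1+w_n)\,I_p+\frac{\cL_n(M_n)}{\sqrt{n\delta_n}}+B_n
\end{equation*}
where, for a constant $C$ depending only on $(p,\kappa)$,
\begin{equation*}
\|\cL_n(x)\|\leq C\|x\|,\qquad\|B_n\|\leq C\,\frac{\|Y_{n,0}\|^2+\|Y_{n,n}\|^2}{n\delta_n},\qquad\dE\|M_n\|^2+\max_k\dE\|Y_{n,k}\|^2\leq C.
\end{equation*}
\end{prop}
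\begin{proof}
See Section~\ref{SecCov}.
\end{proof}

\subsection{OLS estimation}

Let $\wh\sigma_n^2=n^{-1}\sum_{k=1}^n(X_{n,k}-\langle\whn,\Phi_{n,k-1}\rangle)^2$. The standardized and the studentized estimation errors are
\begin{equation*}
U_n=\sqrt n\;\Gamma_n^{1/2}\big(\whn-\theta_n\big)\qquad\text{and}\qquad T_n=\frac{1}{\wh\sigma_n}\,S_n^{1/2}\big(\whn-\theta_n\big).
\end{equation*}
The first is defined for $\rho_n<1$, and the second for any $\theta_n$, with $T_n=0$ if $\wh\sigma_n=0$. The next two theorems form the main result of the paper.

\begin{thm}\label{ThmBE}
Assume that \ref{H1}, \ref{H2} and \ref{H3} hold. There is a constant $C$ depending only on $(p,\kappa,\nu,\beta)$ such that, for all $n\geq1$ and all $\theta_n$ with $\rho_n<1$,
\begin{equation*}
d_c(U_n)+d_c(T_n)\leq C\left(\frac1{\sqrt{n(1-\rho_n)}}+\frac1{n^{\nu/2}}\right).
\end{equation*}
In particular, for $\nu=1$, both distances are at most $2C/\sqrt{n(1-\rho_n)}$.
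\end{thm}
\begin{proof}
See Section~\ref{SecBE}.
\end{proof}

The first term of the bound is attained along each nearly unstable sequence and for each noise distribution, as soon as it dominates the second.

\begin{thm}\label{ThmExact}
Assume that \ref{H1}, \ref{H2} and \ref{H3} hold, that $\rho_n<1$ and that $n^{1-\nu}(1-\rho_n)\to0$. (For $\nu=1$, this only means that $\rho_n\to1$.) Then
\begin{equation*}
d_c(U_n)\asymp\min\Big(1,\ \frac1{\sqrt{n(1-\rho_n)}}\Big).
\end{equation*}
\end{thm}
\begin{proof}
See Section~\ref{SecExact}.
\end{proof}

If no rate is required, \ref{H3} can be dropped and the roots may leave the unit disc.

\begin{thm}\label{ThmCLT}
Assume that \ref{H1} and \ref{H2} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\rho_n<1$ for all $n$, then $U_n\cvgd\cN_p(0,I_p)$ if and only if $n(1-\rho_n)\to+\infty$.
\item If $\limsup\rho_n\leq1$ and $n\delta_n\to+\infty$, then $T_n\cvgd\cN_p(0,I_p)$. Any number of eigenvalues may lie outside the unit circle.
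\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{SecCLT}.
\end{proof}

\begin{rem}
Let us recover Thm.~2.4 of \citet{BP23}. In their notation, $P_n$ is the matrix of eigenvectors of $A_n$ and $V_n=\mathrm{diag}(1-\rho_n,1,\ldots,1)$. Their statistic is
\begin{equation*}
\sqrt n\,V_n^{-1/2}P_n^T\big(\whn-\theta_n\big)=Q_nU_n\qquad\text{with}\qquad Q_n=V_n^{-1/2}P_n^T\,\Gamma_n^{-1/2}.
\end{equation*}
The entries of $P_n^{-1}\Gamma_n(P_n^{-1})^T$ are $\pi_{n,i}\,\pi_{n,j}/(1-\lambda_{n,i}\lambda_{n,j})$, where $\pi_n=P_n^{-1}e_p$. Under their hypotheses, $(Q_nQ_n^T)^{-1}$ therefore converges to their precision matrix $H_0$. Theorem~\ref{ThmCLT}(i) gives the limit $\cN_p(0,H_0^{-1})$ for a real spectrum, and the first row of $Q_n$, which is always real, gives their scalar statement.
\end{rem}

\begin{rem}
The proof of Theorem~\ref{ThmBE} uses the moment condition in \ref{H2} only to bound $\dE\|Y_{n,0}\|^2$. That theorem thus also covers the stationary initial value, for which $\dE\|Y_{n,0}\|^2=p$. In Theorem~\ref{ThmCLT}(ii), the condition $\limsup\rho_n\leq1$ cannot be removed, since for a fixed explosive root the limit depends on the distribution of the noise \citep{And59}.
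\end{rem}

\begin{exs}
Let $\nu=1$ and $0<\alpha,\alpha'<1$.
\begin{itemize}
\item Take $p=2$ and the eigenvalues $(1-n^{-\alpha})\,\ee^{\pm\ii\phi_n}$. Then $d_c(U_n)\asymp n^{-(1-\alpha)/2}$ for any sequence of angles $(\phi_n)$, including the double root $\phi_n=0$.
\item For the eigenvalue $1-(\ln n)/n$ with multiplicity $p$, we have $d_c(U_n)\asymp(\ln n)^{-1/2}$.
\item Take $p=3$, a double eigenvalue $1+n^{-\alpha}$ and a simple eigenvalue $1-n^{-\alpha'}$. Then $T_n$ converges in distribution to $\cN_3(0,I_3)$.
\end{itemize}
\end{exs}

\section{Technical tools}\label{SecTools}

The index $n$ is dropped from now on. The positive constants $C$ and $c$ may change from line to line. They depend only on $(p,\kappa)$ and, when \ref{H3} is assumed, on $(\nu,\beta)$. In Sections~\ref{SecExact} and \ref{SecCLT} they may also depend on the sequence $(\theta_n)$ and on fixed test functions. We write $\langle\cdot,\cdot\rangle$ for the Euclidean or the Frobenius inner product, $\|\cdot\|_F$ for the Frobenius norm, and
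\begin{equation*}
N=n\delta,\qquad v=1+w,\qquad q=2+\nu,\qquad r=N^{-1/2}+n^{-\nu/2},\qquad r'=N^{-1}+n^{-\nu/2}.
\end{equation*}
By Burkholder's and Minkowski's inequalities, martingale differences satisfy $\|\sum\xi_k\|_{L^q}^2\leq C\sum\|\xi_k\|_{L^q}^2$. Applying this once or twice gives, under \ref{H3},
\begin{equation}\label{Hyper}
\dE|Q|^q\leq C\,(\dE[Q^2])^{q/2}\qquad\text{for}\quad Q=\sum_ka_k\veps_k\quad\text{or}\quad Q=\sum_{j<k}a_{jk}\veps_j\veps_k .
\end{equation}
The von Bahr--Esseen inequality, $\dE|\sum\xi_k|^a\leq2\sum\dE|\xi_k|^a$ for independent centered variables and $1\leq a\leq2$, gives
\begin{equation}\label{vBE}
\dE|w|^{q/2}\leq Cn^{-\nu/2}.
\end{equation}

\subsection{Linear algebra}

Call a real pair $(F,g)$ of dimension at most $p$ \textit{normalized} if $FF^T+gg^T=I$ and $\rho(F)<1$. Then $\|F\|\leq1$ and, by telescoping,
\begin{equation}\label{Tail}
\forall\,\ell\geq0,\qquad\sum_{k\geq\ell}F^kg\,g^T(F^T)^k=F^\ell(F^T)^\ell .
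\end{equation}
In particular $\sum_k\|F^kg\|^2\leq p$. Choose a complex orthonormal basis in which $F$ is lower triangular, with diagonal $(\mu_i)$. Let $s_i=(1-|\mu_i|^2)^{1/2}$, and let $D$ be the operator whose matrix in this basis is $\mathrm{diag}(s_i)$.

\begin{lem}\label{LemPow}
Let $(F,g)$ be normalized, with $\rho(F)\leq1-\delta<1$. Then
\begin{equation*}
\|g\|^2\leq\sum_is_i^2,\qquad\sum_{k\geq0}\|DF^k\|^2\leq C,\qquad\|F^k\|\leq C\ee^{-ck\delta},\qquad\sum_{k\geq0}\|F^kg\|\leq\frac C{\sqrt\delta}.
\end{equation*}
\end{lem}
\begin{proof}
The first bound follows by taking the trace in $FF^T+gg^T=I$, since $\|F\|_F^2\geq\sum|\mu_i|^2$. Now work in the triangular basis. For $i>j$, the principal submatrix $E$ of $F$ with indices $\{j,i\}$ is a contraction, so that
\begin{equation*}
0\leq\det(I-E^*E)=s_i^2s_j^2-|F_{ij}|^2 .
\end{equation*}
Let $|z|=1$ and note that $s_i^2\leq2\,|1-z\mu_i|$. Expanding the inverse of a triangular matrix over decreasing chains of indices gives, for $i\geq j$,
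\begin{equation*}
s_i\,\big|[(I-zF)^{-1}]_{ij}\big|\leq\sum_{i=i_0>\cdots>i_m=j}\Bigg(\prod_{l=0}^{m-1}\frac{s_{i_l}^2}{|1-z\mu_{i_l}|}\Bigg)\frac{s_j}{|1-z\mu_j|}\leq\frac{C\,s_j}{|1-z\mu_j|}.
\end{equation*}
The mean of $s_j^2/|1-z\mu_j|^2$ over the unit circle is 1, so Parseval's identity yields the second bound. Since $s_i^2\geq\delta$ and $\|F^k\|$ is non-increasing, it follows that $k\|F^k\|^2\leq C/\delta$. Hence $\|F^{k_0}\|\leq1/2$ for some $k_0\leq C/\delta$, which gives the third bound. Finally, by the Cauchy--Schwarz inequality, $\sum_k\|F^kg\|\leq2\sum_{k<k_0}\|F^kg\|\leq2\sqrt{pk_0}$.
\end{proof}

The next lemma is a form of the relative perturbation bound of \citet{Li97} for polar factors. The conditioning of $Q$ plays no role in it.

\begin{lem}\label{LemRoot}
Let $Q$ and $\Sigma$ be symmetric positive definite, with $\|\Sigma-I\|\leq1/2$. Then
\begin{equation*}
\big\|(Q\Sigma Q)^{-1/2}Q-I\big\|_F\leq\sqrt2\;\|\Sigma-I\|_F .
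\end{equation*}
\end{lem}
\begin{proof}
Let $R=(Q\Sigma Q)^{1/2}$ and $X=R^{-1}Q$. Then $X^TX=\Sigma^{-1}$, so $\|X\|\leq\sqrt2$. From $RX=Q$ and $R=X\Sigma Q$, we get
\begin{equation*}
R(X-I)+(X-I)Q=X(I-\Sigma)Q .
\end{equation*}
Use an orthonormal eigenbasis of $R$ on the left and one of $Q$ on the right, with eigenvalues $r_i>0$ and $q_j>0$. The identity becomes $(r_i+q_j)[X-I]_{ij}=q_j[X(I-\Sigma)]_{ij}$, whence $\|X-I\|_F\leq\|X(I-\Sigma)\|_F$.
\end{proof}

We record two more facts. First, the matrix $(e_p,Ae_p,\ldots,A^{p-1}e_p)$ is triangular with unit diagonal, and its entries are bounded when $\rho\leq2$. The initial value can then be written with fictitious innovations $\veps_{1-p},\ldots,\veps_0$, which are linear functions of $\Phi_0$:
\begin{equation}\label{Init}
\forall\,k\geq0,\qquad\Phi_k=\sum_{j=1-p}^kA^{k-j}e_p\,\veps_j\qquad\text{with}\qquad\sum_{j=1-p}^0\dE[\veps_j^2]\leq C.
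\end{equation}
Second, let $\rho<1$ and $s_*=(1-\rho^2)^{1/2}$. Take an eigenvalue $\lambda$ of $F$ of modulus $\rho$, and a unit vector $\omega\in\dC^p$ with $\omega^TF=\lambda\,\omega^T$. Multiply $FF^T+gg^T=I$ by $\omega^T$ on the left, and by $\bar\omega$ or $\omega$ on the right. After a change of the phase of $\omega$, this gives
\begin{equation}\label{Eig}
\omega^Tg=s_*\qquad\text{and}\qquad\gamma:=\omega^T\omega=\frac{s_*^2}{1-\lambda^2}.
\end{equation}

\subsection{Proof of Proposition \ref{PropCov}}\label{SecCov}

By \eqref{Init} and \eqref{Tail}, $\dE\|Y_k\|^2\leq C$ for all $k$, and thus $\dE\|M\|^2\leq C$. Expanding $Y_kY_k^T$ with \eqref{Stand} and summing over $k$,
\begin{equation*}
\Sigma-F\Sigma F^T=v\,gg^T+\frac{FMg^T+gM^TF^T}{\sqrt n}+\frac{Y_0Y_0^T-Y_nY_n^T}n .
\end{equation*}
Apply the map $E\mapsto\sum_{k\geq0}F^kE(F^T)^k$. The left-hand side becomes $\Sigma$, and the three terms on the right become $vI_p$, $\cL(M)/\sqrt N$ and $B$. The bounds follow from $\sum_k\|F^kg\|\leq C/\sqrt\delta$ and $\sum_k\|F^k\|^2\leq C/\delta$. \qed

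\smallskip

Let $\Lambda=\|M\|+\|Y_0\|+\|Y_n\|$ and, for a small constant $c_0>0$,
\begin{equation*}
\cE=\big\{|w|\leq1/4,\ \Lambda\leq c_0\sqrt N\big\}.
\end{equation*}

\begin{lem}[Linearization]\label{LemLin}
Assume that \ref{H1}, \ref{H2} and \ref{H3} hold, and that $\rho<1$. Then $\dP(\cE^c)\leq Cr'$. On $\cE$, we have $\|\Sigma-vI_p\|\leq\min(1/4,\,C\Lambda/\sqrt N)$, and both $\wt U=U$ and $\wt U=T$ satisfy
\begin{equation}\label{Lin}
\big\|v\,\wt U-M\big\|\leq\frac{C\Lambda^2}{\sqrt N}.
\end{equation}
\end{lem}
\begin{proof}
The first two claims follow from Proposition~\ref{PropCov}, \eqref{vBE} and Markov's inequality, if $c_0$ is small enough. The normal equations read $\Sigma U=M$. On $\cE$, with $Q=\Gamma^{1/2}$, they give
\begin{equation*}
U=\Sigma^{-1}M,\qquad T=\frac1{\wh\sigma}\,(Q\Sigma Q)^{-1/2}QM,\qquad\wh\sigma^2=v-\frac{M^T\Sigma^{-1}M}n .
\end{equation*}
Here $|\wh\sigma^2-v|\leq2\Lambda^2/n\leq2c_0\Lambda/\sqrt N\leq1/4$. Lemma~\ref{LemRoot} applied to $\Sigma/v$ gives $(Q\Sigma Q)^{-1/2}Q=v^{-1/2}I_p+O(\Lambda/\sqrt N)$, and \eqref{Lin} follows.
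\end{proof}

\subsection{Proof of Theorem \ref{ThmBE}}\label{SecBE}

The hypotheses of the theorem are in force in this section. We may assume that $N$, and hence $n\geq N$, exceeds a large constant. By inner regularity, only compact convex sets $K$ need to be considered. For an interval $J\subset\{1,\ldots,n\}$, let
\begin{equation*}
M_J=\frac1{\sqrt n}\sum_{j,k\in J,\ j<k}F^{k-1-j}g\;\veps_j\veps_k\qquad\text{and}\qquad w_J=\frac1n\sum_{k\in J}(\veps_k^2-1).
\end{equation*}
By \eqref{Hyper} and \eqref{Tail}, $\dE\|M_J\|^q\leq C$. With fewer than four moments, $w$ may be much larger than $r$, so it cannot be treated as a remainder and we study the pair $(M_J,w_J)$. The first lemma uses Lindeberg's method, in the martingale form of \citet{Bol82}.

\begin{lem}[Smooth functions]\label{LemSmooth}
Let $G(x,s)$ be a function on $\dR^p\times\dR$ whose derivatives $\nabla_x^a\partial_s^bG$, for $a+b\leq3$ and $b\leq2$, are continuous and bounded in norm by $(1+\|x\|)^b$. Then
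\begin{equation*}
\big|\dE[G(M_J,w_J)]-\dE[G(\sqrt{|J|/n}\;Z,0)]\big|\leq Cr .
\end{equation*}
\end{lem}
\begin{proof}
We may take $J=\{1,\ldots,m\}$. Let $x_k=M_{\{1,\ldots,k\}}$, $t_k=w_{\{1,\ldots,k\}}$ and $y_k=\sum_{j=1}^kF^{k-j}g\,\veps_j$, so that $x_k-x_{k-1}=y_{k-1}\veps_k/\sqrt n$ and $\dE\|y_k\|^q\leq C$. The functions
\begin{equation*}
G_k(x,s)=\dE\big[G\big(x+\sqrt{(m-k)/n}\;Z,\,s\big)\big]
\end{equation*}
satisfy the same bounds as $G$, up to a constant. For an increment $(u,z)$, put $\zeta^2=(1+\|x\|)|z|$ with $\zeta\geq0$. Expand $G_k(x+u,s+z)$ to the second order in $u$, with error $O(\|u\|^q)$, and then replace $s+z$ by $s$. This changes $G_k$ by $z\,\partial_sG_k+O(\min(\zeta^2,\zeta^4))$. It changes $\nabla G_k$ and $\nabla^2G_k$ by $O(\min(1,\zeta^2))$, which is both $O(\zeta^{q-1})$ and $O(\zeta^{q-2})$. By Young's inequality,
\begin{equation*}
G_k(x+u,s+z)=\Big[G_k+\langle u,\nabla G_k\rangle+z\,\partial_sG_k+\tfrac12\langle uu^T,\nabla^2G_k\rangle\Big](x,s)+O(\|u\|^q+\zeta^q).
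\end{equation*}
Take $(x,s)=(x_{k-1},t_{k-1})$, $u=y_{k-1}\veps_k/\sqrt n$ and $z=(\veps_k^2-1)/n$. The linear terms have mean zero and the remainder has mean $O(n^{-q/2})$. Moreover $G_{k-1}=G_k+\langle I_p,\nabla^2G_k\rangle/(2n)+O(n^{-3/2})$. By telescoping, the difference to be bounded equals
\begin{equation}\label{Telescope}
\frac1{2n}\sum_{k=0}^{m-1}\dE\big\langle y_ky_k^T-I_p,\ \nabla^2G_{k+1}(x_k,t_k)\big\rangle+O(n^{-\nu/2}).
\end{equation}
Iterating \eqref{Stand} gives $y_ky_k^T-I_p=-F^k(F^T)^k+\sum_{j=1}^kE_{kj}$, where
\begin{equation*}
E_{kj}=F^{k-j}\Big[(\veps_j^2-1)\,gg^T+\veps_j\big(Fy_{j-1}g^T+g\,y_{j-1}^TF^T\big)\Big](F^T)^{k-j}.
\end{equation*}
The terms $F^k(F^T)^k$ contribute $O(1/N)$ to \eqref{Telescope}. Fix $j\leq k$, and let $(x',t')$ be the value of $(x_k,t_k)$ when $\veps_j$ is set to 0. Then $t_k=t'+\veps_j^2/n$ and
\begin{equation}\label{Influence}
x_k=x'+\frac{\veps_j}{\sqrt n}\,b\qquad\text{with}\qquad b=y_{j-1}+\sum_{l=j+1}^kF^{l-1-j}g\,\veps_l .
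\end{equation}
The variable $\Theta=\|b\|+(1+\|x'\|)^{1/2}$ does not involve $\veps_j$, it satisfies $\dE[\Theta^2]\leq C$, and
\begin{equation*}
\big\|\nabla^2G_{k+1}(x_k,t_k)-\nabla^2G_{k+1}(x',t')\big\|\leq C\min\big(1,\,|\veps_j|\,\Theta/\sqrt n\big).
\end{equation*}
Integrating first over $\veps_j$ shows that $\dE\langle E_{kj},\nabla^2G_{k+1}(x',t')\rangle=0$. Use $\min(1,a)\leq a^\nu$ for the first part of $E_{kj}$, and $\min(1,a)\leq a$ for the second. We obtain
\begin{equation*}
\big|\dE\langle E_{kj},\nabla^2G_{k+1}(x_k,t_k)\rangle\big|\leq Cn^{-\nu/2}\,\|F^{k-j}g\|^2+Cn^{-1/2}\,\|F^{k-j}g\| .
\end{equation*}
By Lemma~\ref{LemPow}, the sum over $j$ is at most $Cr$.
\end{proof}

To reach indicator functions, we show that $M_J$ has a smooth distribution down to the scale $N^{-1/2}$, even given $w_J$. Factorizing a characteristic function over separated blocks is a classical device, see \citet{GH83}. Here the factors come from exchanges of innovations, which preserve $w_J$.

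\begin{lem}[Characteristic function]\label{LemCF}
There is a constant $0<c_1\leq1$ such that, if $|J|\geq n/4$ and $\|t\|^2\leq c_1N$,
\begin{equation*}
\dE\,\Big|\dE\big[\ee^{\ii\langle t,M_J\rangle}\,\big|\,w_J\big]\Big|\leq C\ee^{-c\|t\|}.
\end{equation*}
\end{lem}
\begin{proof}
We may assume that $\|t\|$ exceeds a large constant and that $J$ starts at 1. Put
\begin{equation*}
L=\lfloor\|t\|\rfloor,\qquad\ell=\lfloor n/(24L)\rfloor,\qquad b=\lfloor c_1n/\|t\|^2\rfloor .
\end{equation*}
Since $\|t\|^2\leq c_1N\leq c_1n$, we have $1\leq b\leq\ell$ and $\ell\delta\geq N/(48\|t\|)\geq\|t\|/48$. Let $a_l=\langle t,F^{l-1}g\rangle/\sqrt n$ for $1\leq l\leq\ell$ and $a_l=0$ otherwise, and let $Q(\veps)=\sum a_{k-j}\,\veps_j\veps_k$, the sum being over $j<k$ in $J$. By \eqref{Tail} and Lemma~\ref{LemPow},
\begin{equation*}
\dE\big[(\langle t,M_J\rangle-Q)^2\big]\leq\|F^\ell\|^2\,\|t\|^2\leq C\ee^{-c\|t\|}\qquad\text{and}\qquad\frac{\|t\|^2}{2n}\leq\alpha:=\sum_la_l^2\leq\frac{\|t\|^2}n .
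\end{equation*}
It is therefore enough to treat $Q$.

For $\cS\subset\{\ell+1,\ldots,\ell+b\}$, let $\pi$ exchange $\veps_k$ and $\veps_{k+3\ell}$ for every $k\in\cS$. Since $Q$ has range $\ell$ and its coefficients are invariant under translation,
\begin{equation*}
\Delta:=Q(\veps)-Q(\pi\veps)=\sum_{k\in\cS}\ \sum_{1\leq j\leq3\ell,\ j\notin\cS}a_{|k-j|}\,(\veps_k-\veps_{k+3\ell})(\veps_j-\veps_{j+3\ell}).
\end{equation*}
Thus $\dE[\Delta^2]=4\sum_{k\in\cS}\sum_{j\notin\cS}a_{|k-j|}^2\leq8b\alpha$. If $\cS$ is drawn uniformly, each pair $(k,j)$ with $\ell<k\leq\ell+b$ and $j\neq k$ is counted with probability at least $1/4$. Hence some $\cS$, which we now fix, gives $\dE[\Delta^2]\geq2b\alpha$, and then $c_1/2\leq\dE[\Delta^2]\leq8c_1$. From $\sin^2(x/2)\geq x^2/4-|x|^q$ and \eqref{Hyper},
\begin{equation*}
\dE[\sin^2(\Delta/2)]\geq c_1/8-C(8c_1)^{q/2}\geq c_1/16
\end{equation*}
for $c_1$ small enough. This fixes $c_1$ and shows that $\dE|\cos(\Delta/2)|\leq1-c$.

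The interval $J$ contains $L$ consecutive cells of length $6\ell$. Repeat the construction in each of them. The resulting $\Delta_1,\ldots,\Delta_L$ depend only on their own cells, so they are i.i.d., and performing the exchanges in a set of cells subtracts from $Q$ the sum of the corresponding $\Delta_i$. These $2^L$ operations preserve both $w_J$ and the distribution of the noise. Averaging over them,
\begin{equation*}
\dE\big[\ee^{\ii Q}\,\big|\,w_J\big]=\dE\Bigg[\ee^{\ii Q}\prod_{i=1}^L\frac{1+\ee^{-\ii\Delta_i}}2\ \Bigg|\ w_J\Bigg].
\end{equation*}
The expected modulus is at most $(\dE|\cos(\Delta/2)|)^L\leq(1-c)^L$.
\end{proof}

Let $\tau=3/\sqrt{c_1N}\leq1$. For smooth functions on $\dR^p$, write $\psi_\tau=\tau^{-p}\psi(\cdot/\tau)$ and
\begin{equation*}
\|\varphi\|_*=\max_{0\leq a\leq3}\int(1+\|x\|)^2\,\|\nabla^a\varphi(x)\|\dd x .
\end{equation*}
Conditional expectations given $w_J$ are taken with respect to a regular conditional distribution.

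\begin{lem}[Conditional density]\label{LemDens}
Let $\psi$ be a Schwartz function whose Fourier transform vanishes outside the ball of radius $3$. If $|J|\geq n/4$, the random function $\varphi(x)=\dE[\psi_\tau(x-M_J)\,|\,w_J]$ satisfies $\dE\|\varphi\|_*\leq C$, where $C$ also depends on $\psi$.
\end{lem}
\begin{proof}
Fix an integer $m$ with $\nu(m-3)/3>p+2$. Fourier inversion and Lemma~\ref{LemCF} give $\dE\|\nabla^m\varphi\|_\infty\leq C$. Since $\dE\|M_J\|^q\leq C$, we also have $\dE\int(1+\|y\|)^q|\varphi(y)|\dd y\leq C$.

On the ball of center $x$ and radius $\eta\leq1$, $\varphi$ differs from its Taylor polynomial of degree $m-1$ by at most $C\eta^m\|\nabla^m\varphi\|_\infty$. By scaling and the equivalence of norms on such polynomials, for $a\leq3$,
\begin{equation*}
\|\nabla^a\varphi(x)\|\leq C\eta^{-3-p}\int_{\|y-x\|\leq\eta}|\varphi(y)|\dd y+C\eta^{m-3}\,\|\nabla^m\varphi\|_\infty .
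\end{equation*}
Take $\eta=(1+\|x\|)^{-\nu/3}$, multiply by $(1+\|x\|)^2$ and integrate. As $1+\|x\|$ and $1+\|y\|$ are within a factor 2 of each other, Fubini's theorem gives
\begin{equation*}
\|\varphi\|_*\leq C\int(1+\|y\|)^q\,|\varphi(y)|\dd y+C\,\|\nabla^m\varphi\|_\infty .\qedhere
\end{equation*}
\end{proof}

Let $V$ be a random vector, independent of everything else, with a Schwartz density whose Fourier transform vanishes outside the unit ball. One can take the normalized squared modulus of the Fourier transform of a smooth function supported in the ball of radius $1/2$. Fix $b_0$ such that $\dP(\|V\|\leq b_0)=3/4$.

\begin{lem}[Convex shells]\label{LemShell}
For every compact convex set $K$ and every $u>0$, $\dP(\dist(Z,\partial K)\leq u)\leq Cu$. If $|J|\geq n/4$, there is a function $H_J$ of $w_J$, with $\dE[H_J]\leq C$, such that almost surely, for all such $K$ and all $u\geq0$,
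\begin{equation*}
\dP\big(\dist(M_J,\partial K)\leq u\,\big|\,w_J\big)\leq H_J\,(u+\tau).
\end{equation*}
\end{lem}
\begin{proof}
Let $\varphi$ be a smooth probability density and $E=[-2u,2u]^p$. The set $\{\dist(\cdot,\partial K)\leq u\}$ lies in $K+E$ and does not meet $\{x:x+E\subset K\}$. These two sets are obtained from $K$ by $p$ successive dilations, respectively erosions, by segments parallel to the axes. By convexity, the $i$-th operation changes each line parallel to the $i$-th axis on a length at most $4u$. On almost every such line, $\sup\varphi\leq\int|\partial_i\varphi|\dd x_i$. The shell therefore has mass at most $Cu\|\varphi\|_*$, which proves the first claim.

For the second, let $\varphi$ be the conditional density of $M_J+\tau V$ given $w_J$. The probability in question is at most
\begin{equation*}
\tfrac43\;\dP\big(\dist(M_J+\tau V,\partial K)\leq u+b_0\tau\,\big|\,w_J\big)\leq C\,\|\varphi\|_*\,(u+\tau),
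\end{equation*}
and Lemma~\ref{LemDens} applies.
\end{proof}

We can now prove the theorem. Split $\{1,\ldots,n\}$ into three consecutive intervals $J_1,J_2,J_3$ of lengths at least $n/4$. Put $M'=M_{J_1}+M_{J_2}+M_{J_3}$ and $W=M'/v$, with $W=0$ if $v=0$.

\smallskip\noindent\textit{Step 1: comparison after smoothing.}
Fix $K$ and let $f(x)=\dP(x+\tau V\in K)$. Let $\chi:\dR\to[0,1]$ be smooth, equal to 1 on $[-1/4,1/4]$ and to 0 outside $[-1/2,1/2]$, and set $h(x,s)=\chi(s)f(x/(1+s))$. Let $\psi$ be an even function as in Lemma~\ref{LemDens}, whose Fourier transform equals 1 on the ball of radius 2. For $u\geq1/2$, $f(\cdot/u)$ is the convolution of $\ind_{uK}$ with a density whose Fourier transform vanishes outside the ball of radius $2/\tau$. Hence
\begin{equation}\label{Repro}
f(\cdot/u)=f(\cdot/u)*\psi_\tau .
\end{equation}
The pairs $\xi_i=(M_{J_i},w_{J_i})$ are independent, with sum $(M',w)$. Let $\xi_i^0=(\sqrt{|J_i|/n}\,Z_i,0)$, where the $Z_i$ are independent copies of $Z$, independent of the noise. In $\dE[h(\xi_1+\xi_2+\xi_3)]$, replace $\xi_i$ by $\xi_i^0$ for $i=1,2,3$ in turn. The $i$-th error is $\dE[G(\xi_i)]-\dE[G(\xi_i^0)]$, where
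\begin{equation*}
G(x,s)=\dE\big[h(x+x'+x'',\,s+s'+s'')\big]
\end{equation*}
and $(x',s')$, $(x'',s'')$ are the two other summands. For $i=1$, take $(x',s')=\xi_2$ and let $\varphi$ be given by Lemma~\ref{LemDens} with $J=J_2$. For $i=2,3$, take $(x',s')=\xi_1^0$ and let $\varphi$ be the Gaussian density of $x'$. In both cases $\dE\|\varphi\|_*\leq C$, and $\varphi$ is independent of $x''$. Conditioning on $(s',x'',s'')$, and using \eqref{Repro} when $i=1$, we find
\begin{equation*}
G(x,s)=\dE\Big[\chi(u-1)\,u^p\int f(y)\,\varphi(uy-x-x'')\dd y\Big]\qquad\text{with}\qquad u=1+s+s'+s''.
\end{equation*}
In this expression no derivative falls on $f$, and $0\leq f\leq1$. Each derivative in $s$ produces at most one factor $y$, and $\|y\|\leq2\,(\|uy-x-x''\|+\|x\|+\|x''\|)$ whenever $u\geq1/2$. Thus, for $a+b\leq3$ and $b\leq2$,
\begin{equation*}
\|\nabla_x^a\partial_s^bG(x,s)\|\leq C\,\dE\big[\|\varphi\|_*\,(1+\|x\|+\|x''\|)^b\big]\leq C\,(1+\|x\|)^b .
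\end{equation*}
These derivatives are continuous, because translations and dilations act continuously on weighted $L^1$ spaces. By Lemma~\ref{LemSmooth}, $|\dE[h(M',w)]-\dE[f(Z)]|\leq Cr$. Since $\dP(|w|>1/4)\leq Cr$ by \eqref{vBE}, we conclude that
\begin{equation}\label{Smoothed}
\sup_K\big|\dP(W+\tau V\in K)-\dP(Z+\tau V\in K)\big|\leq Cr .
\end{equation}

\smallskip\noindent\textit{Step 2: removal of the smoothing.}
This is the usual argument, see \citet{BR76}. Let $K^+$ be the closed $b_0\tau$-neighborhood of $K$, and let $K^-$ be the set of centers of the closed balls of radius $b_0\tau$ contained in $K$. If $\|V\|\leq b_0$, then $K^--\tau V\subset K\subset K^+-\tau V$, and by Lemma~\ref{LemShell} the Gaussian measures of these three sets differ by at most $C\tau$. Apply \eqref{Smoothed} to $K^\pm$ and condition on $V$. This gives
\begin{equation*}
\tfrac34\,\big|\dP(W\in K)-\dP(Z\in K)\big|\leq Cr+C\tau+\tfrac14\,d_c(W),
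\end{equation*}
so that $d_c(W)\leq Cr$.

\smallskip\noindent\textit{Step 3: the remainders.}
We use the random-interval comparison of \citet{CS07}, with a remainder split into pieces that each ignore one block. A splitting of this kind is used by \citet{Jir26} for stationary sums. Let $n_0=0$ and $y^{(0)}=Y_0$, and for $i\geq1$ let $n_i=\max J_i$ and $y^{(i)}=\sum_{k\in J_i}F^{n_i-k}g\,\veps_k$. Then $\|Y_n\|\leq\sum_i\|y^{(i)}\|$ and
\begin{equation*}
M-M'=\sum_{0\leq i<j\leq3}M_{ij}\qquad\text{with}\qquad M_{ij}=\frac1{\sqrt n}\sum_{k\in J_j}F^{k-1-n_i}\,y^{(i)}\,\veps_k .
\end{equation*}
By Lemma~\ref{LemPow}, $\dE\|M_{ij}\|^2\leq C/N$. Let $\wt U$ be any random vector satisfying \eqref{Lin} on $\cE$. On this event,
\begin{equation*}
\|v\,\wt U-M'\|\leq\sum_{i<j}\|M_{ij}\|+\frac C{\sqrt N}\Big(\sum_i\|M_{J_i}\|^2+\sum_{i<j}\|M_{ij}\|^2+\sum_i\|y^{(i)}\|^2\Big).
\end{equation*}
Each term on the right involves at most two of the three blocks. The right-hand side can therefore be written $R_1+R_2+R_3$, where $R_i\geq0$ does not involve $(\veps_k)_{k\in J_i}$ and $\dE[R_i]\leq C/\sqrt N$.

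If $\cE$ occurs and exactly one of $\wt U$ and $W$ belongs to $K$, then $\dist(M',\partial(vK))\leq3R_i$ for some $i$. Condition on $Y_0$, on $w_{J_i}$ and on the innovations outside $J_i$. This fixes $v$, $R_i$ and $M'-M_{J_i}$, while $M_{J_i}$ follows its conditional distribution given $w_{J_i}$. Since $H_{J_i}$ is independent of $R_i$, Lemma~\ref{LemShell} gives
\begin{equation*}
\big|\dP(\wt U\in K)-\dP(W\in K)\big|\leq\dP(\cE^c)+\sum_{i=1}^3\dE[H_{J_i}]\,\big(3\,\dE[R_i]+\tau\big)\leq Cr .
\end{equation*}
Hence $d_c(\wt U)\leq Cr$. By Lemma~\ref{LemLin}, this applies to $U$ and to $T$. \qed

\subsection{Proof of Theorem \ref{ThmExact}}\label{SecExact}

The hypothesis on $\rho_n$ means that $n^{-\nu/2}=o(N^{-1/2})$, so the upper bound follows from Theorem~\ref{ThmBE}. If the lower bound failed, $d_c(U)/\min(1,N^{-1/2})$ would tend to 0 along a subsequence on which either $N$ is bounded or $N\to+\infty$. The next two lemmas exclude these two cases. We extract further subsequences without changing the notation.

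\begin{lem}[Bounded $N$]\label{LemNec}
Assume that \ref{H1} and \ref{H2} hold, and that $\rho<1$. Along a subsequence on which $N$ is bounded, $U$ does not converge in distribution to $Z$.
\end{lem}
\begin{proof}
Suppose that it does. We show that the limit would have tails heavier than Gaussian ones. Order the eigenvalues by modulus. We may assume that each $n(1-|\lambda_{n,i}|)$ converges in $[0,+\infty]$, and we call an eigenvalue critical if the limit is finite. Let $\Pi$ and $\Pi'$ be the orthogonal projections on the real spectral subspaces of $F^T$ associated with the critical and the other eigenvalues. Possibly $\Pi'=0$, in which case the statements about it are trivial.

We have $\Pi F=\Pi F\Pi$, so $(F_1,g_1)=(\Pi F,\Pi g)$ is a normalized pair on the range of $\Pi$. The same holds for $\Pi'$, with a spectral radius $1-\delta'$ such that $n\delta'\to+\infty$. By Lemma~\ref{LemPow},
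\begin{equation}\label{Split}
\|\Pi F^kg\|\leq\|g_1\|\leq\frac C{\sqrt n},\qquad\sum_k\|\Pi'F^kg\|=o(\sqrt n),\qquad\sum_k\|\Pi'F^k\|=o(n).
\end{equation}
Together with \eqref{Tail} for $\ell=0$, this gives $\Pi\,\Pi'\to0$. Since the two ranges span $\dR^p$, it follows that $\Pi+\Pi'\to I_p$.

With the notation of \eqref{Eig}, let $z_k=\omega^TY_k/(s_*\sqrt n)$. Then $z_k=\lambda z_{k-1}+\veps_k/\sqrt n$. By \eqref{Init} and \eqref{Split}, $z_0$ and $\Pi Y_0$ tend to 0 in $L^2$, and $\dE|z_k|^2\leq C$. Put
\begin{equation*}
\zeta=\frac1{\sqrt n}\sum_{k=1}^nz_{k-1}\veps_k=O_p(1)\qquad\text{and}\qquad m=\frac1n\sum_{k=1}^nz_{k-1}Y_{k-1}.
\end{equation*}
The normal equations $M=\Sigma U$ give $\zeta=m^TU$. Summing the recursions satisfied by $z_kY_k$ and $|z_k|^2$,
\begin{align}
(I_p-\lambda F)\,m&=\frac{\lambda\zeta+v}{\sqrt n}\,g+\frac{FM+z_0Y_0-z_nY_n}n,\label{Rec1}\\
v+2\,\mathrm{Re}(\lambda\zeta)&=|z_n|^2-|z_0|^2+s_*^2\sum_{k=1}^n|z_{k-1}|^2 .\label{Rec2}
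\end{align}
Multiplying \eqref{Rec1} by $\sum_k\lambda^k\,\Pi'F^k$ and using \eqref{Split} shows that $\Pi'm\cvgp0$.

Let $\Xi=\max_{0\leq k\leq n}(|z_k|+\|\Pi Y_k\|)$ and fix a small $a>0$. On $\{\Xi\leq a\}$, we have $\|\Pi m\|\leq a^2$, and the right-hand side of \eqref{Rec2} is at most $Ca^2$ because $ns_*^2\leq2N$. Also $v\cvgp1$. On $\{\Xi\leq a\}$, outside an event of vanishing probability, we thus have $|\zeta|\geq1/4$ and $\|m\|\leq2a^2$, so that $\|U\|\geq1/(8a^2)$. Consequently
\begin{equation}\label{TailGauss}
\limsup\ \dP(\Xi\leq a)\leq\dP\big(\|Z\|\geq1/(8a^2)\big)\leq C\ee^{-c/a^4}.
\end{equation}

On the other hand, $F_1$ is a contraction with $|\det F_1|^n\geq c$ for large $n$, so $\|F_1^{-j}\|\leq C$ for $j\leq n$. The vectors $h_j=(\lambda^{-j}/\sqrt n,\,F_1^{-j}g_1)$, seen in $\dR^{2+p}$, satisfy $\|h_j\|\leq C/\sqrt n$, and
\begin{equation*}
\Xi\leq2\max_{k\leq n}\Big\|\sum_{j=1}^kh_j\veps_j\Big\|+o_p(1).
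\end{equation*}
Along a subsequence, $t\mapsto\sum_{j\leq nt}h_jh_j^T$ converges uniformly on $[0,1]$. By the functional central limit theorem under Lindeberg's condition, $t\mapsto\sum_{j\leq nt}h_j\veps_j$ converges to a continuous centered Gaussian process with independent increments, whose covariance over $[s,t]$ is at most $C(t-s)I$. Adding a suitable independent Gaussian process turns this limit into a multiple of a standard Wiener process. By the inequality of \citet{And55}, this addition cannot increase the probability of a symmetric convex set. A standard Wiener process stays in the ball of radius $a\leq1$ during $[0,1]$ with probability at least $\ee^{-C/a^2}$. Hence $\liminf\dP(\Xi\leq a)\geq\ee^{-C/a^2}$, which contradicts \eqref{TailGauss} for small $a$.
\end{proof}

\begin{lem}[Diverging $N$]\label{LemEdge}
Under the hypotheses of Theorem~\ref{ThmExact}, along a subsequence on which $N\to+\infty$, $\sqrt N\,d_c(U)$ does not tend to $0$.
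\end{lem}
\begin{proof}
Here $r'=o(N^{-1/2})$, and $M\cvgd Z$ by Theorem~\ref{ThmBE} and Lemma~\ref{LemLin}. By Proposition~\ref{PropCov}, we may assume that $\cL$ converges to a linear map $\cL_\infty$. Let $f(x)=\int\ee^{\ii\langle t,x\rangle}\phi(t)\dd t$, where $\phi$ is smooth with compact support. We expand $\dE[f(U)]$ to the order $N^{-1/2}$.

As in \eqref{Influence}, setting $\veps_j$ to 0 changes $M$ by $\veps_jb_j/\sqrt n$, where $b_j$ does not involve $\veps_j$ and $\dE\|b_j\|^2\leq C$. For any bounded Lipschitz function $h$, it follows that
\begin{equation}\label{Decor}
\big|\dE[w\,h(M)]\big|\leq\frac Cn\sum_{j=1}^n\dE\Big[(\veps_j^2+1)\,\big(|\veps_j|\,\|b_j\|/\sqrt n\big)^\nu\Big]\leq Cn^{-\nu/2}.
\end{equation}

\smallskip\noindent\textit{Expansion for $M$.}
For $t$ in the support of $\phi$, consider the predictable sequence
\begin{equation*}
u_k=\frac{\langle t,Y_{k-1}\rangle}{\sqrt n}\ \ind\Big\{\frac1n\sum_{j=1}^k\langle t,Y_{j-1}\rangle^2\leq2\|t\|^2\Big\}.
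\end{equation*}
We have $\sum_ku_k^2\leq2\|t\|^2$. Since $u_k$ is bounded and $Y_k=y_k+F^kY_0$, we also have $|u_k|^q\leq Cn^{-q/2}\|y_{k-1}\|^q+Cn^{-1}\|F^{k-1}Y_0\|^2$, whence $\sum_k\dE|u_k|^q\leq Cr'$. Given the past, the mean of $\exp(\ii u_k\veps_k+u_k^2/2)$ is $1+O(|u_k|^q)$. The partial products of these variables are bounded, so by telescoping
\begin{equation*}
\dE\Big[\exp\sum_{k=1}^n\big(\ii u_k\veps_k+u_k^2/2\big)\Big]=1+O(r').
\end{equation*}
On $\cE$ all the indicators equal 1 and, by Proposition~\ref{PropCov}, the integrand is
\begin{equation*}
\ee^{\ii\langle t,M\rangle+t^T\Sigma t/2}=\ee^{\ii\langle t,M\rangle+\|t\|^2/2}\Big(1+\frac{w\|t\|^2}2+\frac{t^T\cL(M)\,t}{2\sqrt N}+O\Big(|w|^{q/2}+\frac{\Lambda^2}N\Big)\Big).
\end{equation*}
The complement of $\cE$ is negligible, because
\begin{equation*}
\dE\big[\ind_{\cE^c}\,(1+|w|+\|M\|/\sqrt N)\big]\leq3\,\dP(\cE^c)+\dE|w|^{q/2}+\dE\|M\|^2/N\leq Cr'.
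\end{equation*}
The term in $w$ is handled by \eqref{Decor}. All the bounds are uniform in $t$. Multiplying by $\ee^{-\|t\|^2/2}\phi(t)$ and integrating,
\begin{equation}\label{ExpM}
\dE[f(M)]=\dE[f(Z)]+\frac{\dE\langle\cL(M),\nabla^2f(M)\rangle}{2\sqrt N}+O(r').
\end{equation}

\smallskip\noindent\textit{Expansion for $U$.}
Since $f$ is a Schwartz function, $G(x,s)=\chi(s)f(x/(1+s))$ has bounded derivatives of all orders. Thus $G(M,w)=f(M)+w\,\partial_sG(M,0)+O(|w|^{q/2})$, and \eqref{Decor} gives
\begin{equation}\label{ExpV}
\dE[\ind_\cE\,f(M/v)]=\dE[f(M)]+O(r').
\end{equation}
On $\cE$, the vector $U-M/v=-\Sigma^{-1}(\Sigma-vI_p)\,M/v$ has norm at most $\|M/v\|/2$. As $\|x\|\,\|\nabla f(x)\|$ is bounded, $|f(U)-f(M/v)|\leq C\|\Sigma-vI_p\|\leq C\Lambda/\sqrt N$. Therefore
\begin{equation*}
\sqrt N\,\big(f(U)-f(M/v)\big)\ind_\cE=-\nabla f(M)^T\cL(M)\,M+o_p(1),
\end{equation*}
and the left-hand side is bounded in $L^2$. By uniform integrability, \eqref{ExpM} and \eqref{ExpV},
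\begin{equation}\label{ExpU}
\sqrt N\,\big(\dE[f(U)]-\dE[f(Z)]\big)\longrightarrow\dE\Big[\tfrac12\langle\cL_\infty(Z),\nabla^2f(Z)\rangle-\nabla f(Z)^T\cL_\infty(Z)\,Z\Big].
\end{equation}
By Gaussian integration by parts, the limit is $\dE[f(Z)P(Z)]$, where $P$ is a polynomial of degree at most 3, not depending on $f$, whose cubic part is $-\frac12\,x^T\cL_\infty(x)\,x$.

\smallskip\noindent\textit{The polynomial $P$ is not zero.}
Extend the cubic form
\begin{equation*}
x^T\cL(x)\,x=2\sqrt\delta\,\sum_{k\geq0}(x^TF^{k+1}x)(x^TF^kg)
\end{equation*}
to $\dC^p$ as a polynomial, and take $x=a\,\omega+b\,\bar\omega$ with $a,b\in\dC$. By \eqref{Eig},
\begin{equation*}
x^TF^kg=s_*(a\lambda^k+b\bar\lambda^k)\qquad\text{and}\qquad x^TF^{k+1}x=a\lambda^{k+1}(a\gamma+b)+b\bar\lambda^{k+1}(a+b\bar\gamma).
\end{equation*}
Summing the geometric series, the coefficients of $a^3$ and $a^2b$ are
\begin{equation*}
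\frac{2\sqrt\delta}{s_*}\,\lambda\gamma^2\qquad\text{and}\qquad\frac{2\sqrt\delta}{s_*}\,(2\lambda\gamma+\bar\lambda).
\end{equation*}
We have $2\sqrt\delta/s_*\geq1$ and $|\lambda|=\rho\to1$. If $|\gamma|\geq1/3$, the first coefficient has modulus at least $\rho/9$. Otherwise the second has modulus at least $\rho/3$. Since $\|\omega\|=1$, the cubic form does not tend to zero, and so $P\neq0$.

The Fourier transform of $P(x)\,\ee^{-\|x\|^2/2}$ is then not identically zero, and we can choose $\phi$ so that the limit in \eqref{ExpU} is non-zero. Finally, orthants are convex, so that
\begin{equation*}
\big|\dE[f(U)]-\dE[f(Z)]\big|\leq d_c(U)\int|\partial_1\cdots\partial_pf(x)|\dd x .
\end{equation*}
This proves the lemma, and Theorem~\ref{ThmExact} with it.
\end{proof}

\subsection{Proof of Theorem \ref{ThmCLT}}\label{SecCLT}

The necessity in (i) is Lemma~\ref{LemNec}. Suppose now that $\rho<1$ and $N\to+\infty$, and let $J$ be an interval with $|J|/n\to1$. We claim that
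\begin{equation}\label{StablePart}
\Sigma\cvgp I,\qquad M-M_J\cvgp0,\qquad M_J\cvgd\cN(0,I).
\end{equation}
The first convergence follows from Proposition~\ref{PropCov} and the law of large numbers. The second follows from $\dE\|M-M_J\|^2\leq C/N+C(n-|J|)/n$. For the third, fix $\eta>0$ and replace each $\veps_k$ by a bounded function $\veps_k'$ of it, centered, of variance 1, and such that $\dE[(\veps_k-\veps_k')^2]\leq\eta^2$. The variables $\veps_j\veps_k-\veps_j'\veps_k'$, $j<k$, are orthogonal, so $M_J$ changes by at most $2\eta\sqrt p$ in $L^2$. Lemma~\ref{LemSmooth} shows that the modified vector is asymptotically standard normal, and we let $\eta\to0$. Since $\Sigma U=M$, this proves (i). Note that \eqref{StablePart} holds for any normalized pair such that $n(1-\rho(F))\to+\infty$, provided that $\dE\|Y_0\|^2\leq C$.

\smallskip

We turn to (ii). As in \citet{And59} and \citet{PM07}, the first innovations determine the size of the explosive part, and the last ones determine its score. The difficulty is to do this without any separation between the roots. By a subsequence argument, we may assume that the number of eigenvalues outside the circle is constant and that $\rho\leq2$. One of the two blocks below may be absent.

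A real change of basis splits $A$ into a stable block $A_-$ and an explosive block $A_+$, and $e_p$ into cyclic vectors $e_-$ and $e_+$. As in \eqref{Stand}, the pairs $(A_-,e_-)$ and $(A_+^{-1},A_+^{-1}e_+)$ are similar to normalized pairs $(F,g)$ and $(F_+,g_+)$. By \eqref{Init}, the coordinates of $\Phi_k$ in the resulting basis are $(Y_k,Y_k^+)$, where $(Y_k)$ satisfies \eqref{StablePart} and
\begin{equation*}
Y_k^+=F_+^{-k}R_k\,g_+\qquad\text{with}\qquad R_k=\sum_{j=1-p}^kF_+^{j-1}\veps_j .
\end{equation*}
From now on, $\mu_i$, $s_i$ and $D$ refer to $F_+$. We have $\rho(F_+)\leq1-\delta/2$, and $\max_is_i\to0$ because $\limsup\rho\leq1$. Hence $D\to0$, $g_+\to0$ and $\|F_+^{-1}\|\leq|\det F_+|^{-1}\leq C$. Let $\ell=\lceil n/\sqrt N\rceil$, so that $\ell/n\to0$ and $\|F_+^\ell\|\to0$, and put $R=R_\ell$. By Lemma~\ref{LemPow},
\begin{equation}\label{DR}
\dE\|DR_k\|^2\leq C\quad(k\geq0)\qquad\text{and}\qquad\dE\|D(R_k-R)\|^2\leq C\,\|F_+^\ell\|^2\quad(k\geq\ell).
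\end{equation}
In the triangular basis, $DR$ is triangular with diagonal entries $s_i\sum_{j=1}^\ell\mu_i^{j-1}\veps_j+o_p(1)$. By Lindeberg's theorem, every limit point in distribution of such an entry is a Gaussian variable in $\dC$ with second absolute moment 1, which has no atom at 0. With \eqref{DR} and Cramer's rule, this shows that $R$ is invertible with probability tending to 1, and that $(DR)^{-1}=O_p(1)$. We work on the event where $R$ is invertible.

Since $F_+$ and the $R_k$ commute,
\begin{equation*}
\xi_k^+:=R^{-1}F_+^{n-1}Y_{k-1}^+=F_+^{n-k}g_++(DR)^{-1}\varrho_k\qquad\text{with}\qquad\varrho_k=D(R_{k-1}-R)\,F_+^{n-k}g_+ .
\end{equation*}
Separating $k\leq\ell$ from $k>\ell$, \eqref{Tail} and \eqref{DR} give
\begin{equation*}
\sum_{k=1}^n\dE\|\varrho_k\|^2\leq C\,\|F_+^{n-\ell}\|^2+C\,\|F_+^\ell\|^2\longrightarrow0 .
\end{equation*}
We also have $\sum_k\varrho_k\veps_k\cvgp0$. Indeed, the terms with $k>\ell$ are martingale differences, and the others add up to
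\begin{equation*}
\sum_{k=1}^{\ell}DR_{k-1}F_+^{n-k}g_+\,\veps_k-DR\sum_{k=1}^{\ell}F_+^{n-k}g_+\,\veps_k,
\end{equation*}
where both sums are martingales with second moment $O(\|F_+^{n-\ell}\|^2)$.

Let $\xi_k=(Y_{k-1}/\sqrt n,\ \xi_k^+)$. Then $\Phi_{k-1}=Q\,\xi_k$ for a real invertible matrix $Q$ that depends only on $\Phi_0,\veps_1,\ldots,\veps_\ell$. By Lemma~\ref{LemPow},
\begin{equation*}
\frac1{\sqrt n}\sum_{k=1}^n\dE\|Y_{k-1}\|\;\|F_+^{n-k}g_+\|\leq\frac C{\sqrt N}\longrightarrow0 .
\end{equation*}
Combining these estimates with \eqref{Tail}, \eqref{StablePart} and the Cauchy--Schwarz inequality, we obtain, for $J=\{\ell+1,\ldots,n-\ell\}$,
\begin{equation*}
\wt\Sigma:=\sum_{k=1}^n\xi_k\xi_k^T\cvgp I_p\qquad\text{and}\qquad\wt M:=\sum_{k=1}^n\xi_k\veps_k=M^\circ+o_p(1),
\end{equation*}
where
\begin{equation*}
M^\circ=\Big(M_J,\ \sum_{k=n-\ell+1}^nF_+^{n-k}g_+\,\veps_k\Big).
\end{equation*}
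The two components of $M^\circ$ are independent. The second has a covariance tending to the identity and coefficients bounded by $\|g_+\|\to0$. Hence $M^\circ\cvgd Z$, and $M^\circ$ is independent of $Q$.

Write $Q=PO$, with $P$ symmetric positive definite and $O$ orthogonal, and put $O=I_p$ when $R$ is singular. We have $\wh\sigma^2=v-\wt M^T\wt\Sigma^{-1}\wt M/n\cvgp1$. By Lemma~\ref{LemRoot},
\begin{equation*}
T=\frac1{\wh\sigma}\,\big(P\,O\wt\Sigma O^TP\big)^{-1/2}P\,O\wt M=OM^\circ+o_p(1).
\end{equation*}
The characteristic function of $M^\circ$ converges to $\ee^{-\|t\|^2/2}$ uniformly on spheres. Conditioning on $O$ then gives $OM^\circ\cvgd Z$. \qed

\section{Applications and perspectives}\label{SecAppli}

\citet{BP23} point out that their normalization depends on the unknown eigenvalues. That of $T_n$ does not, and the usual confidence regions can be used as they stand. For $a\in\dR^p\setminus\{0\}$, consider the statistics
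\begin{equation*}
\|T_n\|^2=\frac{(\whn-\theta_n)^TS_n\,(\whn-\theta_n)}{\wh\sigma_n^2}\qquad\text{and}\qquad t_n(a)=\frac{\langle a,\whn-\theta_n\rangle}{\wh\sigma_n\sqrt{a^TS_n^{-1}a}},
\end{equation*}
set to 0 when the denominator vanishes.

\begin{cor}
Under the hypotheses of Theorem~\ref{ThmBE}, for all $x\in\dR$ and all $a\neq0$,
\begin{multline*}
\big|\dP(\|T_n\|^2\leq x)-\dP(\chi_p^2\leq x)\big|+\big|\dP(t_n(a)\leq x)-\dP(\cN(0,1)\leq x)\big|\\
\leq C\left(\frac1{\sqrt{n(1-\rho_n)}}+\frac1{n^{\nu/2}}\right),
\end{multline*}
where $C$ depends only on $(p,\kappa,\nu,\beta)$. Under the hypotheses of Theorem~\ref{ThmCLT}\textnormal{(ii)}, $\|T_n\|^2\cvgd\chi_p^2$.
\end{cor}
\begin{proof}
Balls are convex, which gives the statements on $\|T_n\|^2$. Let $b$ be the unit vector in the direction of $\Gamma^{-1/2}a$. On $\cE$, we have $t_n(a)=\langle b,\wt U\rangle$ with $\wt U=(\wh\sigma^2\,b^T\Sigma^{-1}b)^{-1/2}\,U$. By the proof of Lemma~\ref{LemLin}, $\wh\sigma^2\,b^T\Sigma^{-1}b$ is bounded below and equals $1+O(\Lambda/\sqrt N)$ on $\cE$. Thus $\wt U$ satisfies \eqref{Lin}, and Step~3 of Section~\ref{SecBE} applies.
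\end{proof}

In conclusion, for the normal approximation of the OLS in a nearly unstable AR$(p)$ process, $n(1-\rho_n)$ plays the part of the sample size, whatever the positions and multiplicities of the roots. Three questions are not settled here. The lower bound concerns $U_n$ only, and symmetric regions such as the ellipsoids above may have a smaller coverage error. Theorem~\ref{ThmCLT}(ii) comes without a rate on the explosive side. Finally, the dependence of the constants on $p$ has not been tracked, and it would be needed to let the order grow with $n$.

\end{document}
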